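# Manifold Learning: The Fourth-Power Price of Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Laplacian Eigenmaps and Diffusion Maps flatten a long strip to a curve. The usual remedy is to look further down the spectrum for the eigenvector that encodes the width. We determine when this eigenvector exists. For $n$ uniform points on a strip of aspect ratio $L$, the threshold is $n\asymp L^4$. Above it, a bounded number of eigenvectors recover the transverse coordinate. Below it, no bounded selection from all $n$ eigenvectors captures a positive fraction of that coordinate. At the threshold, the limit law is given by a Schrödinger operator with white-noise potential. In a polynomial range below the threshold, we show that $(L^4/n)^{1/3}$ eigenvectors are necessary and sufficient, up to logarithms, and that every bounded selection of low eigenvectors again produces a curve. The failure requires neither noise nor curvature.

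## 1. Introduction

High-dimensional data often depend on only a few parameters, and manifold-learning algorithms try to find these parameters from a sample. Two of the most widely used are Laplacian Eigenmaps (LEM; Belkin and Niyogi, 2003) and Diffusion Maps (DFM; Coifman and Lafon, 2006). Both minimize a quadratic form under a normalization constraint, so their output consists of eigenvectors of a graph Laplacian.

Goldberg et al. (2008) showed that the normalization has a price (see also Gerber et al., 2007). On the strip $[0,L]\times[0,1]$ with $L>2$, the first two nonconstant eigenfunctions depend only on the long coordinate. With infinite data, however, the short coordinate is merely postponed: it appears as an eigenfunction of index about $L$. A standard remedy is therefore to compute many eigenvectors and select a few (Dsilva et al., 2018; Chen and Meilă, 2019; Meilă and Zhang, 2024). This raises a basic question. How large must the sample be for the missing coordinate to be present among the eigenvectors at all?

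Earlier results do not answer it. The embedding theorems of Bates (2014) and Portegies (2016) concern infinite data. Convergence rates for graph eigenvectors (Calder and García Trillos, 2022; García Trillos et al., 2025; Divol, 2026) have constants that depend on an eigengap, which here is of order $L^{-2}$. Li et al. (2025) and Bae and Polonik (2026) found the first-order fluctuations of the eigenvalues on a fixed manifold. A version of their influence function is our starting point. Ting and Jordan (2020) observed that sampling can mix two eigenvectors with close eigenvalues.

The mechanism that we find comes from the theory of disordered media. The one-dimensional Schrödinger operator with white-noise potential (Halperin, 1965; Fukushima and Nakao, 1977) describes weak disorder near a band edge (Derrida and Gardner, 1984), and its eigenfunctions are localized (Dumaz and Labbé, 2024). It was recently obtained at the extreme edge of the spectrum of band random graphs (arXiv:2612.22704). Our band edge lies inside the spectrum, among the longitudinal harmonics, and these must be separated from it.

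Section 2 describes the algorithms and Section 3 defines success. Section 4 treats infinite data. Section 5 states the main results, and Section 6 derives them from a comparison with the white-noise operator. Section 7 concludes, and the remaining proofs are in the Appendix.

We obtain two main results. The first is that eigenvector selection has a sharp threshold at $n\asymp L^4$, although a sample of size of order $L\log L$ already covers the strip densely. The second describes the failure below the threshold. The transverse coordinate is then divided among a growing number of eigenvectors, and in a polynomial range we determine this number up to logarithms.

## 2. Description of the algorithms

Let $p_i=(x_i,y_i)$, $i\le n$, be independent and uniform on $S=[0,L]\times[0,1]$, and let $\rho=n/L$. Let $g$ be the centered Gaussian density with covariance $h^2I$. For all $i,j$, including $i=j$, put
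$$q_n(p)=\rho^{-1}\sum_jg(p-p_j),\qquad w_{ij}=\frac{g(p_i-p_j)}{q_n(p_i)^\alpha q_n(p_j)^\alpha},\qquad d_{ii}=\sum_jw_{ij}.$$
LEM uses $\alpha=0$, and DFM allows $\alpha\in[0,1]$. The output coordinates are eigenvectors of
$$(A_nu)_i=\frac{2}{h^2d_{ii}}\sum_jw_{ij}(u_i-u_j).$$
This operator is self-adjoint for $\langle u,v\rangle_n=\rho^{-2}\sum_id_{ii}u_iv_i$. We write $\mathcal E_n(u,v)=\langle A_nu,v\rangle_n$ and $\mathcal E_n(u)=\mathcal E_n(u,u)$. Functions are identified with their values on the sample.

The infinite-data counterparts are
$$Gf(p)=\int_Sg(p-p')f(p')\,dp',\quad q=G1,\quad\omega=q^{-\alpha},\quad d=G\omega,\quad Pf=\frac{G(\omega f)}d,\quad A=\frac2{h^2}(I-P).$$
The operator $A$ is self-adjoint for $\langle f,v\rangle=\int f(p)v(p)d(p)\omega(p)\,dp$, with form $\mathcal E$. We use the same symbols for the analogous objects on an interval.

**Assumptions.** Throughout, $L\to\infty$ and $h\le h_0$, where $h_0$ is a small absolute constant. Either $h$ and $\alpha\in[0,1]$ are fixed, or $h\to0$ and $\alpha\in[0,1)$ is fixed. We also assume
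$$\rho h^6/(\log n)^t\to\infty\quad\text{for every }t.\tag{1}$$
Up to logarithms, this is the bandwidth condition of Li et al. (2025) in dimension two. Constants in $\lesssim$ do not depend on $n$ or $L$, nor on $h$ when $h\to0$.

## 3. Embedding quality

Goldberg et al. (2008) call an output successful if it resembles the original sample up to an affine map. We adopt this criterion and let an oracle choose the eigenvectors. For a target $f$, define
$$R_k(f)=\max\left\{\|\Pi_Uf\|_n^2/\|f\|_n^2:\ U\text{ is spanned by }k\text{ eigenvectors of }A_n\right\},$$
where $\Pi_U$ is the orthogonal projection. An upper bound on $R_k$ applies to every selection rule.

Our target is the transverse coordinate $\varphi(y)$ that selection would return from infinite data. This is the first nonconstant normalized eigenfunction of $A$ on $[0,1]$. We write $R_k=R_k(\varphi)$.

The choice of target matters little. By Lemma 4.1, $\varphi$ is close to $\sqrt2\cos\pi y$, whose squared correlation with $y$ is $96/\pi^4>0.98$. By Eq. 7 below, sample and population correlations agree asymptotically. Hence $R_k\to0$ implies $R_k(y-\frac12)\le0.02+o_P(1)$.

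## 4. Analysis of the strip with infinite data

Let $\lambda_*$ be the eigenvalue of $\varphi$, and let $\theta=1-h^2\lambda_*/2$.

**Lemma 4.1.** *The eigenvalue $\lambda_*$ is simple and lies in $[9,11]$, and the next eigenvalue on $[0,1]$ exceeds $35$. The function $\varphi$ is odd about $\frac12$, and $|\varphi|+|\varphi'|+h|\varphi''|\lesssim1$. As $h\to0$, we have $\lambda_*\to\pi^2$ and, with a suitable sign, $\varphi\to\sqrt2\cos\pi y$ uniformly.*

Let $(\lambda_j,f_j)_{j\ge0}$ be the eigenpairs on $[0,L]$. Since $P$ is a tensor product, the eigenfunctions on $S$ fall into three groups:

- the functions $f_j(x)$, with eigenvalues $\lambda_j$;
- the functions $f_j(x)\varphi(y)$, with eigenvalues $\lambda_*+\theta\lambda_j$;
- the rest, with eigenvalues above $35$.

Some $\lambda_j$ may nearly coincide with $\lambda_*$. Define $\varkappa>0$ by $e^{-h^2\varkappa^2/2}=\theta$, so that $\varkappa\approx\pi$. We call $L$ *non-resonant* if $|\sin\varkappa L|\ge\frac12$. This holds for two thirds of all lengths.

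**Lemma 4.2.** *For bounded $\gamma$,*
$$\sup_x\sum_{|\lambda_j-\lambda_*|\le\gamma}f_j(x)^2\lesssim\gamma+1/L.$$
*If $L$ is non-resonant, then $|\lambda_j-\lambda_*|\ge c_1/L$ for all $j$, where $c_1>0$ is absolute.*

For the proofs, see Appendices A.2 and A.3.

## 5. Analysis of the sampled strip

### 5.1 The influence of one observation

Define
$$TF=\omega F-\alpha G(\omega F/q),\qquad\Psi=-\theta\,d\,A(\varphi^2),\qquad\psi=T\Psi,\qquad\sigma^2=\int_0^1\psi^2.$$
To first order, an observation at height $y$ changes the cost of $\varphi$ by $\psi(y)/\rho$.

**Lemma 5.1.** *The function $\psi$ is bounded and even about $\frac12$, its integral is zero, and $\sigma\asymp1$.*

The proof is in Appendix A.2. The lemma suggests the following informal picture. The two halves of the strip have transverse eigenvalues that differ by about $n^{-1/2}$. The normalization fixes only the total variance of an output coordinate, and moving that variance into the cheaper half costs about $L^{-2}$. The outcome should therefore depend on
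$$\Lambda=\left(\frac{\sigma^2L^4}{\theta^2n}\right)^{1/3}\asymp\left(\frac{L^4}n\right)^{1/3}.$$

### 5.2 Main results

Limits of $R_k$ are in probability unless stated otherwise.

**Theorem 5.2 (the threshold).**

(a) *If $n/L^4\to\infty$, then $R_{k_0}\to1$ for a constant $k_0$. For non-resonant $L$, one may take $k_0=1$.*

(b) *Let $\Lambda\to\Lambda_0\in(0,\infty)$ with $L$ non-resonant. Let $e_1,e_2,\dots$ be the normalized Neumann eigenfunctions of $-d^2/dt^2+\Lambda_0^{3/2}\xi$ on $[0,1]$, where $\xi$ is white noise. Then $R_k$ converges in distribution to the sum of the $k$ largest of the numbers $(\int e_j)^2$. This sum is almost surely less than $1$.*

(c) *If $n/L^4\to0$, then $R_k\to0$ for every fixed $k$.*

**Theorem 5.3 (the number of eigenvectors).** *Let $\Lambda\to\infty$.*

(a) *For every $\delta>0$ there is $C$ such that, eventually, $\mathbb P(R_{\lceil C\Lambda\rceil}\ge1-\delta)\ge1-\delta$.*

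(b) *Let $k\le(\rho h^6)^{1/13}$. Then $R_k\to0$ if $L$ is non-resonant and $k=o(\Lambda/\log^2\Lambda)$. For arbitrary $L$, it suffices that $k=o(\Lambda^{1/2}/\log^{3/2}\Lambda)$.*

For example, fix $h$ and let $n\asymp L^t$. For every $t\in(1,4)$, the number of eigenvectors needed is at least a power of $L$. For $t\in[7/2,4)$ and non-resonant $L$, it is $L^{(4-t)/3}$ up to logarithms.

The next result does not refer to a target or to an affine map.

**Theorem 5.4 (collapse after selection).** *Let $L$ be non-resonant, let $\Lambda\to\infty$ with $\Lambda\le(\rho h^6)^{1/13}$, and fix $M$. Consider the eigenvectors $u$ with eigenvalue at most $\lambda_*+M\rho^{-2/3}$, scaled so that $n^{-1}\sum u_i^2=1$. With probability tending to one, each of them has an associated function $b$ of $x$ alone such that*
$$\frac1L\int_0^L(b^2+b'^2)\lesssim1,\qquad\frac1n\sum_i|u_i-b(x_i)|=o(1),$$
*uniformly in $u$.*

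With infinite data, this spectral range contains $\varphi$ and, for $M>0$, order $\Lambda$ other eigenfunctions that depend on $y$. In the sample, any bounded selection from it maps all but a vanishing fraction of the points to within $o(1)$ of a curve parametrized by $x$.

## 6. Asymptotics

### 6.1 The white-noise operator

Put
$$\bar\Lambda=\max(1,\Lambda),\quad\ell=L/\bar\Lambda,\quad\eta=\theta/\ell^2,\quad\varepsilon=\Big(\frac{\log n}{\rho h^2}\Big)^{1/2},\quad\hat A_n=\frac{A_n-\lambda_*}\eta.$$
Then $\ell\to\infty$ and $\ell^3/\rho\asymp\min(1,\Lambda^3)$. In particular, $\varepsilon\ell\lesssim(\log n)^{1/2}(\rho h^6)^{-1/6}$.

Let $W$ be $\sigma\rho^{-1/2}$ times a Brownian motion. Define $H$ on $L^2[0,L]$ by the form
$$\eta\langle Ha,a\rangle=\theta\int a'^2+\int a^2\,dW,\qquad a\in H^1[0,L].$$
The last integral is defined by parts. Rescaling by $\ell$ turns $H$ into the Neumann operator $-d^2/dt^2+\min(1,\Lambda^{3/2})\xi$ on $[0,\bar\Lambda]$.

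Let $N(E)$ count the eigenvalues of $H$ up to $E$. Let $m$ be the spectral measure of $\mathbb 1=L^{-1/2}$ for $H$, and $m_n$ that of $\varphi/\|\varphi\|_n$ for $\hat A_n$. Then $R_k$ is the sum of the $k$ largest atoms of $m_n$.

Set $r_0=0$ for non-resonant $L$, and $r_0=\min(\Lambda^{3/2},\Lambda^{-1/2})$ otherwise. Our accuracy is
$$\tau=\log^3(2\bar\Lambda)\big((\varepsilon\ell)^{1/2}+\ell^{-1/3}\big)+r_0.$$
By Eq. 1, $\tau\to0$ in all the cases of Section 5.2.

**Proposition 6.1.** *Let $\tau\to0$, and let $\mathcal F=\sigma(W,x_i,|y_i-\frac12|:i\le n)$. One can construct $W$ jointly with the sample, together with a linear map $J:L^2[0,L]\to\mathbb R^n$, so that $\|J\|\le1+o_P(1)$, $J\mathbb 1=\varphi/\|\varphi\|_n+o_P(1)$, and the following hold for each fixed $M$.*

(a) *Let $(E_r,a_r)$ be a finite $\mathcal F$-measurable family with $|E_r|\le M$, $\sum\|a_r\|^2\le1$ and $\|(H-E_r)a_r\|\le\tau\|a_r\|$. There are $u_r\in\mathbb R^n$ with*
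$$\sum_r\big(\|u_r-Ja_r\|_n^2+\|(\hat A_n-E_r)u_r\|_n^2\big)=O_P(\tau^2).$$

(b) *Uniformly in $|E|\le M$, the number of eigenvalues of $\hat A_n$ in $[-M,E]$ is at most $N(E+o_P(1))+N_0+o_P(\bar\Lambda)$. Here $N_0\lesssim1+\varepsilon L$. Moreover, $N_0=0$ eventually if $L$ is non-resonant and $\varepsilon L\to0$.*

**Proposition 6.2.**

(a) *For fixed $M$, $\mathbb EN(M)\lesssim\bar\Lambda$. Also $\mathbb E\,m([-M,M]^c)\to0$ as $M\to\infty$, uniformly in $\Lambda$.*

(b) *Fix $M$. Let $\Lambda\to\infty$, $k=o(\Lambda/\log^2\Lambda)$ and $ks\log^{3/2}\Lambda\to0$. Then $\sup\|1_B(H)F\|^2=o_P(L)$. The supremum is over functions $|F|\le1$ and sets $B\subset[-M,M]$ covered by $k$ intervals of length $s$.*

(c) *Fix $M$. Let $\Lambda\to\infty$ and $s\log^{3/2}\Lambda\to0$. Then $\int|a|=o_P(\sqrt L)$, uniformly over unit vectors $a$ with $\|(H-E)a\|\le s$ for some $E\le M$.*

These are proved in Appendices A.4–A.7.

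**Corollary 6.3.** *Let $B^s$ denote the $s$-neighborhood of $B$. If $\tau\to0$ and $s/\tau\to\infty$, then $m_n(B)\le m(B^s)+o_P(1)$, uniformly over Borel sets $B$.*

*Proof.* Split $[-M,M]$ into equal intervals $I_r$ with centers $E_r$ and lengths in $[\tau,2\tau]$. Apply Proposition 6.1(a) to $a_r=1_{I_r}(H)\mathbb 1$. There are $O(1/\tau)$ indices, so $\sum\|u_r-Ja_r\|_n=o_P(1)$.

Call $r$ close if $\operatorname{dist}(E_r,B)\le s/2$. The sum of $Ja_r$ over close indices has norm at most $(1+o_P(1))m(B^s)^{1/2}$. Let $\sum'$ run over the other indices. For a unit eigenvector $e$ of $\hat A_n$ with eigenvalue $t\in B$, Cauchy–Schwarz gives
$$\Big\langle{\sum}'u_r,e\Big\rangle_n^2\le{\sum}'\frac1{(t-E_r)^2}\,{\sum}'\langle(\hat A_n-E_r)u_r,e\rangle_n^2.$$
The first factor is $O(1/(\tau s))$. Summing over $e$ gives $\|1_B(\hat A_n)\sum'u_r\|_n^2=O_P(\tau/s)$. Finally let $M\to\infty$, using Proposition 6.2(a). ∎

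### 6.2 Below the threshold

We prove Theorem 5.3, which contains Theorem 5.2(c). For large $M$, Corollary 6.3 and Proposition 6.2(a) give $m_n([-M,M])\ge1-\delta$ with probability at least $1-\delta/2$. Since $\varepsilon L=o(\Lambda)$, this interval contains $O_P(\Lambda)$ eigenvalues by Proposition 6.1(b). This proves (a).

For (b), we have $\tau\lesssim(\rho h^6)^{-1/12}\log^4n+r_0$, so $k\tau\log^{3/2}\Lambda\to0$. Choose $s\gg\tau$ with $ks\log^{3/2}\Lambda\to0$. Let $B$ be the locations of the $k$ largest atoms of $m_n$. Proposition 6.2(a,b) with $F=1$ gives $m(B^s)=o_P(1)$. Corollary 6.3 then gives $R_k=o_P(1)$. ∎

### 6.3 At and above the threshold

If $\Lambda\to0$, the noise in the rescaled $H$ vanishes. Its first two eigenvalues tend to $0$ and $\pi^2$, and its first eigenfunction tends to a constant. Hence $m_n([-1,1])\to1$. With probability tending to one, this interval contains at most $1+N_0$ eigenvalues. This proves Theorem 5.2(a).

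For (b), $H$ is unitarily equivalent to $\bar\Lambda^{-2}(-d^2/dt^2+\Lambda^{3/2}\xi)$ on $[0,1]$. Its eigenvalues $E_1<E_2<\cdots$ are simple, and its eigenpairs are continuous in $\Lambda$. Fix $j_0$, and take $M$ so large that $E_1,\dots,E_{j_0+1}\in(-M,M)$ with probability close to one.

Proposition 6.1(a) places an eigenvalue of $\hat A_n$ within $o_P(1)$ of each of $E_1,\dots,E_{j_0}$. By part (b), there are no others in $[-M,(E_{j_0}+E_{j_0+1})/2]$. Apply Corollary 6.3 to a small interval around $E_j$ and to its complement. It shows that the corresponding atom of $m_n$ is $m(\{E_j\})+o_P(1)$. These masses sum to one over all $j$, so letting $j_0\to\infty$ gives the limit law.

Finally, a constant function is not in the operator domain, since $\xi\notin L^2$. It is therefore not a finite sum of eigenfunctions. ∎

Theorem 5.4 is proved in Appendix A.8.

## 7. Concluding remarks

We asked how much data is needed before the missing coordinate of a long strip can be found among the eigenvectors. The answer is the fourth power of the aspect ratio, even for flat, noiseless and uniformly sampled data. In particular, an eigenvector whose index is only of order $n^{1/4}$ can already be inconsistent. Below the threshold a better selection rule cannot help. One must combine many eigenvectors or change the optimization problem, as deflation does (Ting and Jordan, 2020).

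Our results have limits. They assume Gaussian weights and Eq. 1, and they cover $\alpha=1$ only for fixed $h$. The bounds of Theorem 5.3 match only for non-resonant $L$ and $\Lambda\le(\rho h^6)^{1/13}$. We have also not ruled out recovering the width by a nonlinear decoder from eigenvectors above the range of Theorem 5.4.

## Appendix A. Detailed proofs

### A.1 Cells and smoothing

Cut each side of $S$ into equal intervals with lengths in $[h,2h]$. Their products are *cells*, and the cells over one interval of $[0,L]$ form a *column*. For a cell $Q$, let
$$\|f\|_Q=\max_{|\iota|\le2}h^{|\iota|}\sup_Q|\partial^\iota f|.$$
Define $\|F\|_{Q\times Q'}$ likewise, with up to two derivatives in each of $p$ and $p'$. Both norms are submultiplicative up to a constant. With $\Delta f=f(p)-f(p')$, put
$$\mathcal N(f)^2=\sum_{Q,Q'}e^{-\operatorname{dist}(Q,Q')/h}\|\Delta f\|_{Q\times Q'}^2,\qquad\|f\|_*^2=\mathcal N(f)^2+h^2\sum_Q\|f\|_Q^2.$$
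Telescoping along chains of cells shows that, up to a constant, only equal or adjacent pairs are needed in $\mathcal N$. Clearly $\mathcal E(f)\lesssim\mathcal N(f)^2$.

The functions $q,\omega,d$ lie between positive constants and have bounded cell norms. Let $\bar f_Q$ be the mean of $f$ on $Q$, and let $Q'$ be equal or adjacent to $Q$. Differentiating the kernel of $P$ gives
$$\|Pf-\bar f_Q\|_{Q'}^2\lesssim h^{-2}\sum_{Q''}e^{-c\operatorname{dist}(Q,Q'')^2/h^2}\int_{Q''}(f-\bar f_Q)^2.$$
Telescoping and summing over $Q$ yields
$$\mathcal N(Pf)^2\lesssim\mathcal E(f),\qquad\|Pf\|_*^2\lesssim\mathcal E(f)+\|f\|^2.\tag{2}$$
On a spectral subspace where $A$ is bounded by a constant, $P\ge\frac12$ for small $h_0$. Applying Eq. 2 to $P^{-1}f$ gives, on such a subspace,
$$\|f\|_*\lesssim\|f\|,\qquad\|\nabla f\|^2\lesssim\mathcal N(f)^2\lesssim\mathcal E(f).\tag{3}$$

The same bounds hold on an interval $I$. There $q,\omega,d$ equal $1$, in cell norm, up to a multiple of the boundary-layer function $\mathsf b(t)=e^{-c\operatorname{dist}(t,\partial I)^2/h^2}$. Writing differences as integrals of derivatives, we obtain
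$$\mathcal E(a,b)=\iint\Gamma(s,t)a'(s)b'(t)\,ds\,dt,\qquad0\le\Gamma\lesssim h^{-1}e^{-c(s-t)^2/h^2},\qquad\int\Gamma(s,t)\,ds=1+O(\mathsf b(t)).\tag{4}$$
Here $\Gamma(s,t)=2h^{-2}\iint_{x<s\wedge t,\ x'>s\vee t}g(x'-x)\omega(x)\omega(x')$. The last relation follows from $\int_0^\infty u^2g(u)\,du=h^2/2$. Thus $\mathcal E(a)\lesssim\|a'\|^2$. By Eq. 3 and the min–max principle, $\lambda_j\asymp(j/L)^2$ while $\lambda_j$ is bounded.

### A.2 Proofs of Lemmas 4.1 and 5.1

Let $c_j=\cos j\pi y$. Since $c_j'$ vanishes at both ends, Taylor's formula shows that $Ac_j-(j\pi)^2c_j$ is bounded and tends to zero in $L^2$ as $h\to0$. So each $(j\pi)^2$ is a limit of eigenvalues. By Eq. 3, normalized eigenfunctions with bounded eigenvalues are precompact in the uniform norm. Pairing with the $c_j$ shows that every limit is a multiple of some $c_j$, with eigenvalue $(j\pi)^2$. By orthogonality each occurs once.

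This proves the spectral claims and the bound on $|\varphi|$, uniformly in $\alpha$. Oddness follows from simplicity, reflection symmetry and closeness to $\sqrt2c_1$.

The Gaussian kernel has a monotone likelihood ratio, so $P$ preserves monotonicity. Since $P\ge0$, the functions $\theta^{-j}P^j(\frac12-y)$ converge to a positive multiple of $\varphi$. Hence $\varphi$ is nonincreasing. Integrating its equation over $[0,t]$ gives
$$2h^{-2}\iint_{y<t<y'}g(y-y')\big(\varphi(y)-\varphi(y')\big)\omega(y)\omega(y')\,dy\,dy'=\lambda_*\langle\varphi,1_{[0,t]}\rangle\lesssim t.$$
For $t\le\frac12$, restrict the integral to $y\ge t-h$ and $y'\in[t+h,t+2h]$. We get $\varphi(t)-\varphi(t+h)\lesssim h^2t/\min(t,h)\lesssim h$. Oddness gives the same bound for the other $t$. Differentiating $\varphi=P\varphi/\theta$ completes the proof of Lemma 4.1.

For Lemma 5.1, use the identity
$$A(\varphi^2)(y)=2\lambda_*\varphi(y)^2-2h^{-2}P[(\varphi(y)-\varphi)^2](y).$$
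It shows that $\Psi$ and $\psi$ are even and have bounded cell norms. Also $\int\psi=(1-\alpha)\int\omega\Psi$, and $\int\omega\Psi=-\theta\langle A\varphi^2,1\rangle=0$.

Suppose that $h$ is fixed and $\psi=0$. Then $F=\omega\Psi/q$ satisfies $F=\alpha(GF)/q$, so $F$ is constant by the maximum principle. Since $\int qF=0$, we get $\Psi=0$. Then $\varphi^2$ is constant, which is impossible.

If $h\to0$, then $(Gc_2)/q\to c_2$ uniformly, and
$$\int\psi c_2=-(1-\alpha)\theta\langle\varphi^2,Ac_2\rangle+o(1)\to-2\pi^2(1-\alpha)\ne0.\qquad∎$$

### A.3 Proof of Lemma 4.2

Let $f$ be a unit vector spanned by the $f_j$ with $|\lambda_j-\lambda_*|\le\gamma$. The first claim is equivalent to $\|f\|_\infty^2\lesssim\gamma+1/L$. By Eq. 3 we may assume $\gamma\le\frac14$. The same equation gives $\|(A-\lambda_*)f\|_\infty\lesssim\gamma$. Put $K=\|f\|_\infty+\gamma$. By symmetry, assume that $|f|$ is maximal at a point $x_1\le L/2$.

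With $\chi=e^{-|x-x_1|}$, expanding the square gives
$$\mathcal E(\chi f)=\langle Af,\chi^2f\rangle+h^{-2}\iint g(x-x')(\Delta\chi)^2f(x)f(x')\omega(x)\omega(x')\lesssim K^2.$$
So $\|(P(\chi f))'\|\lesssim K$ by Eq. 2. Also $P(\chi f)=\chi f+O(hK)$. Hence
$$|f(x)-f(x_1)|\lesssim(|x-x_1|+h)^{1/2}K.\tag{5}$$

Let $x_0=\max(x_1,Dh)$ for a large constant $D$, and let $t_0(x)=\sin(\varkappa(x-x_0))1_{x\ge x_0}$. On the whole line, the operator $2h^{-2}(I-g\,*)-\lambda_*$ annihilates sinusoids of frequency $\varkappa$. It therefore maps $t_0$ to $-B$, where
$$B(x)=2h^{-2}(g*t_0)(x_0-|x-x_0|),\qquad|B|\lesssim h^{-1}e^{-(x-x_0)^2/2h^2},\qquad\int B=\varkappa+O(h^2).$$

First let $\gamma\ge1/L$, which is no loss for the first claim. Let $t$ be $t_0$ cut off smoothly between distances $1/(8\gamma)$ and $1/(4\gamma)$ from $x_0$. The cutoff adds an error of $L^2$ norm $O(\sqrt\gamma)$. Since $t$ is Lipschitz and vanishes within $Dh$ of both ends, passing from the line to $[0,L]$ adds an error of $L^1$ norm $O(e^{-cD^2})$. Now use $\langle f,(A-\lambda_*)t\rangle=\langle(A-\lambda_*)f,t\rangle$ and Eq. 5 to get
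$$\|f\|_\infty\lesssim\sqrt\gamma+\big(\sqrt{Dh}+e^{-cD^2}\big)K.$$
Choosing $D$ large and then $h_0$ small proves the first claim.

For the second, let $f=f_j$ and $\gamma=|\lambda_j-\lambda_*|$. Take
$$t=t_0+\frac{\cos\varkappa(L-x_0)}{\sin\varkappa L}\cos\varkappa x.$$
This function is bounded and has $t'(0)=t'(L)=0$. The two boundary layers therefore contribute an $L^1$ error $O(h+e^{-cD^2})$. The same argument gives $L^{-1/2}\lesssim\|f\|_\infty\lesssim\gamma\sqrt L$. ∎

### A.4 The effect of sampling

For a signed measure $\pi$, let $|\pi|$ be the least constant such that $|\int_QF\,d\pi|\le|\pi|h^2\|F\|_Q$ for all $F$ and $Q$. Then
$$\Big|\iint g(p-p')F\,d\pi\,d\pi'\Big|\lesssim|\pi||\pi'|h^2\sum_{Q,Q'}e^{-\operatorname{dist}(Q,Q')/h}\|F\|_{Q\times Q'}.\tag{6}$$

Let $\mu_n=\rho^{-1}\sum\delta_{p_i}$ and $\pi_n=\mu_n-dp$. We use Bernstein's inequality in Hilbert space (Pinelis, 1994). If independent centered vectors have norms at most $b$ and total variance $v$, their sum has norm above $t$ with probability at most $2e^{-t^2/(2v+2bt/3)}$.

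Apply it in the dual of the rescaled space $H^2(Q)$, where point masses are bounded. Here $b\lesssim1/\rho$ and $v\lesssim h^2/\rho$. A union bound over cells gives $|\pi_n|\lesssim\varepsilon$ with probability tending to one. We work on this event. In particular, each cell contains order $\rho h^2$ points.

Let $\nu_n=q_n^{-\alpha}\mu_n$ and $\nu=\omega\,dp$. Define $\zeta$ by $\int F\,d\zeta=\int TF\,d\pi_n$, with $T$ now acting on $S$. The cell norms of $q_n-q=g*\pi_n$ are $O(\varepsilon)$. Expanding $q_n^{-\alpha}$ therefore gives $|\zeta|\lesssim\varepsilon$ and $|\nu_n-\nu-\zeta|\lesssim\varepsilon^2$.

Both $\mathcal E_n$ and $\langle\cdot,\cdot\rangle_n$ are integrals against $\nu_n\otimes\nu_n$. Define
$$\Psi_{f,v}(p)=\int g(p-p')\big[2h^{-2}\Delta f\Delta v-\lambda_*(fv)(p)-\lambda_*(fv)(p')\big]d\nu(p'),\qquad V(f,v)=\int\Psi_{f,v}\,d\zeta.$$
By Eq. 6, whenever $\|f\|_*,\|v\|_*\le1$,
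$$|(\mathcal E_n-\mathcal E)(f,v)|+|\langle f,v\rangle_n-\langle f,v\rangle|+|V(f,v)|\lesssim\varepsilon,\tag{7}$$
$$\langle(A_n-\lambda_*)f,v\rangle_n=\langle(A-\lambda_*)f,v\rangle+V(f,v)+O(\varepsilon^2).\tag{8}$$

Let $\mathcal L$ be the spectral subspace $\{A\le\Omega\}$, for a large constant $\Omega$ fixed before $h_0$. The three groups of Section 4 split it as $\mathcal L_0\oplus\varphi\mathcal X\oplus\mathcal L_2$, where $\mathcal X$ is a space of functions of $x$. We regard $V$ as an operator on $\mathcal L$, of norm $O(\varepsilon)$. By Eqs. 3 and 7, each $u\in\mathbb R^n$ is uniquely $f+u^\perp$, with $f\in\mathcal L$ and $u^\perp$ orthogonal to $\mathcal L$ for $\langle\cdot,\cdot\rangle_n$.

**Lemma A.1.** *Let $\lambda\in[0,20]$ and $e_\lambda=\varepsilon^2+\varepsilon|\lambda-\lambda_*|$.*

(a) *For $f\in\mathcal L$ there is $u^\perp$ with $\|u^\perp\|_n\lesssim\varepsilon\|f\|$ and $\|(A_n-\lambda)(f+u^\perp)\|_n\lesssim\|(A+V-\lambda)f\|+e_\lambda\|f\|$.*

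(b) *Every $u$ satisfies $\langle(A_n-\lambda)u,u\rangle_n\ge\langle(A+V-\lambda)f,f\rangle-Ce_\lambda\|f\|^2+\|u^\perp\|_n^2$.*

(c) *If $A_nu=\lambda u$, then $\|u^\perp\|_n\lesssim\varepsilon\|f\|$ and $\|(A+V-\lambda)f\|\lesssim e_\lambda\|f\|$.*

*Proof.* Let $v\in\mathbb R^n$ be orthogonal to $\mathcal L$. Let $\bar v$ equal the sample average of $v$ on each cell. Weights within and between adjacent cells have order $h^{-2}$, so
$$\mathcal N(\bar v)^2\lesssim\mathcal E_n(v),\qquad\|v-\bar v\|_n^2\lesssim h^2\mathcal E_n(v).$$
Let $v_0$ be the population projection of $\bar v$ on $\mathcal L$. Then $\|\bar v-v_0\|^2\le C\mathcal E_n(v)/\Omega$, with $C$ absolute. By Eq. 7 and orthogonality,
$$\|v_0\|^2=\langle\bar v-v,v_0\rangle_n+O(\varepsilon\|\bar v\|_*\|v_0\|).$$
For large $\Omega$ and small $h_0$, these bounds give $\mathcal E_n(v)\ge40\|v\|_n^2$.

Next we bound the residual $r=A_nf-Af$, for $f\in\mathcal L$, in the dual energy norm, as in García Trillos et al. (2025). Since $Af\in\mathcal L$, we have $\mathcal E_n(f,v)=\langle r,v\rangle_n$. The identity
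$$r(p)=-\frac{2}{h^2(g*\nu_n)(p)}\int g(p-p')\big(f(p')-Pf(p)\big)\,d(\nu_n-\nu)(p')$$
gives $\|r\|_n\lesssim\varepsilon\mathcal N(f)/h$. This controls $\langle r,v-\bar v\rangle_n$. Since $\mathcal E(f,\bar v)=\langle Af,\bar v\rangle$, Eq. 7 controls $\langle r,\bar v\rangle_n$. Together,
$$|\mathcal E_n(f,v)|\lesssim\varepsilon\|f\|\mathcal E_n(v)^{1/2}.$$

On the complement of $\mathcal L$, the form of $A_n-\lambda$ is at least $\mathcal E_n/2$. On $\mathcal L$, it equals that of $A+V-\lambda$ up to $O(e_\lambda)$, by Eqs. 7 and 8. Completing the square gives (b).

For (a), choose $u^\perp$ so that $(A_n-\lambda)(f+u^\perp)\in\mathcal L$. Then $\mathcal E_n(u^\perp)^{1/2}\lesssim\varepsilon\|f\|$, and pairing with $\mathcal L$ gives the claim. An eigenvector satisfies the same condition, which gives (c). ∎

### A.5 Comparison with white noise

Put $\|a\|_\ell^2=\|a'\|^2+\ell^{-2}\|a\|^2$. Note that $\|a\|_\infty^2\lesssim\ell\|a\|_\ell^2$. For $a\in\mathcal X$, Eq. 3 gives the same bound for $\max_Q\|a\|_Q^2$.

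**The transverse block.** The product rule gives
$$\Psi_{a\varphi,v}-a\Psi_{\varphi,v}=\int g(p-p')\,\Delta a\,\varphi(y')\big[2h^{-2}\Delta v+\lambda_*v(p')\big]d\nu(p').$$
For $a\in\mathcal X$ and $v\in\mathcal L$, Eq. 6 then yields
$$V(a\varphi,v)=\int a\Psi_{\varphi,v}\,d\zeta+O(\varepsilon\|a'\|\|v\|).\tag{9}$$
For $v=b\varphi$ with $b\in\mathcal X$, the same rule extracts $b$. The cost is $O(\varepsilon\|a\|\|b'\|)$, because $\varphi$ is Lipschitz. Direct calculation gives $\Psi_{\varphi,\varphi}=d(x)\Psi(y)$.

It remains to replace $T(ab\,d(x)\Psi)$ by $ab\psi$. Moving $ab$ outside $G$ costs $O(\varepsilon(\|a'\|\|b\|+\|a\|\|b'\|))$. The boundary layers cost $O(\varepsilon h\max_Q\|a\|_Q\max_Q\|b\|_Q)$. Since $\int\psi=0$,
$$V(a\varphi,b\varphi)=\int ab\,dW_n+O(\varepsilon\ell\|a\|_\ell\|b\|_\ell),\qquad W_n=\rho^{-1}\sum_i\psi(y_i)\delta_{x_i}.\tag{10}$$

**The coupling.** We use the strong approximation of Komlós et al. (1976), with the uniform constants of Sakhanenko (1984). Partial sums $S_j$ of i.i.d. centered, uniformly bounded variables with variance $\sigma^2\asymp1$ can be coupled to a Brownian motion $B$ so that $\max_{j\le n}|S_j-\sigma B(j)|\lesssim\log n$ with probability at least $1-n^{-2}$.

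Cut $[0,L]$ into equal intervals $I$ with lengths in $[\ell,2\ell]$. Conditionally on the $x_i$, apply this result independently in each $I$ to the variables $\psi(y_i)$, ordered by $x_i$. On $I$, give $W$ the increments of $\sigma\rho^{-1}B(\rho(x-\min I))$.

With probability tending to one, the point counts deviate from their means by $O(\sqrt{\rho\ell\log n})$, uniformly over subintervals. By the Brownian modulus of continuity, the increments of $W_n-W$ inside each $I$ are then
$$O(\rho^{-1}(\rho\ell)^{1/4}\log n)=O(\varepsilon).$$
Integration by parts shows that Eq. 10 holds with $W$ in place of $W_n$. Since $\psi$ is even, the signs of $y_i-\frac12$ can be drawn last. They are independent fair signs given $\mathcal F$.

**The resolvents.** Let $Z\ge1$ be the least number such that
$$|W(x)-W(x')|\le Z\ell^{-1}(|x-x'|/\ell)^{1/3}\qquad\text{for }|x-x'|\le2\ell.$$
Then $Z=O_P(\log^{1/2}(2\bar\Lambda))$. Integrating by parts on intervals of length about $\ell$, or about $1$, gives
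$$\Big|\int F\,dW\Big|\lesssim Z\ell^{-1}\int(|F'|+|F|/\ell),\qquad\Big|\int F\,dW\Big|\lesssim Z\ell^{-4/3}\int(|F'|+|F|).\tag{11}$$

Define $H_n$ on $\mathcal X$ by $\eta\langle H_na,b\rangle=\theta\mathcal E(a,b)+V(a\varphi,b\varphi)$. It is $\mathcal F$-measurable, since $T\Psi_{a\varphi,b\varphi}$ is even in $y$. With $\beta=CZ^2$, Eqs. 3, 10 and 11 give
$$\eta\langle(H+\beta)a,a\rangle\gtrsim\|a\|_\ell^2,\qquad\eta\langle(H_n+\beta)a,a\rangle\gtrsim\|a\|_\ell^2.\tag{12}$$

Identify $L^2(dx)$ with the weighted space through multiplication by $(d\cdot\omega)^{-1/2}$. This changes an $H^1$ function $a$ by $O(\ell^{1/2}\|a\|_\ell)$ in norm. Let $\Pi$ project on $\mathcal X$, and put $\kappa=\varepsilon\ell+\ell^{-1/3}$. We claim that
$$\|(H_n+\beta)^{-1}\Pi-(H+\beta)^{-1}\|\lesssim Z^2\kappa.\tag{13}$$

Let $\|F\|=1$ and $a=(H+\beta)^{-1}F$, so that $\|a\|_\ell\lesssim1/\ell$. Then $a'(0)=a'(L)=0$ and
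$$\theta a'(x)=\int_0^xa\,dW+\eta\int_0^x(\beta a-F).$$
Hence, on each $I$,
$$|a'(x)-a'(x')|\lesssim c_I\ell^{-1/2}(|x-x'|/\ell)^{1/3},\qquad c_I=Z\|a\|_{\ell,I}+\ell^{-1}\|\beta a-F\|_I,$$
where the norms are restricted to $I$. Since $\sum c_I^2\lesssim Z^4\ell^{-2}$, Eq. 4 gives, for $b\in\mathcal X$,
$$\Big|\mathcal E(\Pi a,b)-\int a'b'\Big|=\Big|\mathcal E(a,b)-\int a'b'\Big|\lesssim Z^2\ell^{-4/3}\|b'\|.$$

Also $\|a-\Pi a\|_{H^1}\lesssim\|a'\|$, by Eqs. 3 and 4. Eq. 10 and the second bound of Eq. 11 therefore give
$$\Big|V((\Pi a)\varphi,b\varphi)-\int ab\,dW\Big|\lesssim Z\kappa\ell^{-1}\|b\|_\ell.$$
The change of weight in $\eta\langle\beta a-F,b\rangle$ costs $O(Z^2\ell^{-3/2}\|b\|_\ell)$. Altogether,
$$\eta|\langle(H_n+\beta)\Pi a-F,b\rangle|\lesssim Z^2\kappa\ell^{-1}\|b\|_\ell.$$
Taking $b=\Pi a-(H_n+\beta)^{-1}\Pi F$ and using Eq. 12 proves Eq. 13.

### A.6 Proof of Proposition 6.1

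Put $Ja=(\Pi a)\varphi$. Its stated properties follow from Eq. 7.

**The longitudinal modes.** Let $\gamma=\max(C_2\varepsilon,c_1/L)$ with $C_2$ large. Then $\eta=o(\gamma)$. Call $j$ *near* if $|\lambda_j-\lambda_*|<\gamma$, and call the other modes of $\mathcal L_0$ *far*. Let $N_0$ be the number of near modes. Lemma 4.2 gives the claims about $N_0$.

Direct calculation gives $\Psi_{\varphi,f_j}=-\lambda_*(1+\theta)d\,\varphi\,Pf_j$, which is odd in $y$. The main term of Eq. 9 is therefore
$$s_j(a)=\rho^{-1}\sum_iT(a\Psi_{\varphi,f_j})(p_i).$$
For $\mathcal F$-measurable $a\in\mathcal X$, this is a sum with independent fair signs. By Jensen's inequality, for any set $\mathcal J$ of modes,
$$\mathbb E\Big[\sum_{\mathcal J}s_j(a)^2\Big|\mathcal F\Big]\lesssim\rho^{-2}\sum_i(a^2+Ga^2)(x_i)\,\sup_x\sum_{\mathcal J}f_j^2\lesssim\rho^{-1}\|a\|^2\sup_x\sum_{\mathcal J}f_j^2.\tag{14}$$
The last step uses Eq. 3. It holds on the $\mathcal F$-measurable event that every column has $O(\rho h)$ points.

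Now apply Lemma 4.2 to dyadic windows. In conditional expectation, for $\|a\|=1$,
$$\sum_{\rm near}s_j^2\lesssim\frac\gamma\rho1_{N_0>0},\qquad\sum_{\rm far}\frac{s_j^2}{(\lambda_j-\lambda_*)^2}\lesssim\frac1{\rho\varepsilon},\qquad Y(a):=\sum_{\rm far}\frac{s_j^2}{|\lambda_j-\lambda_*|}\lesssim\frac{\log\ell}\rho.\tag{15}$$

**Part (a).** Write $(E,a)=(E_r,a_r)$ and $\lambda=\lambda_*+\eta E$. Put $\tilde a=(H_n+\beta)^{-1}\Pi(H+\beta)a$, which is $\mathcal F$-measurable. By Eqs. 12 and 13,
$$\|\tilde a-\Pi a\|\lesssim Z^4\kappa\|a\|,\qquad\|(H_n-E)\tilde a\|\lesssim(\tau+Z^6\kappa)\|a\|,\qquad\|\tilde a\|_\ell\lesssim Z\ell^{-1}\|a\|.$$
By Eq. 9, the component of $V(\tilde a\varphi)$ in $\mathcal L_0$ is $s_{\rm near}+s_{\rm far}+e$. The first two terms have coefficients $s_j(\tilde a)$, up to a normalizing constant, and $\|e\|\lesssim\varepsilon\|\tilde a'\|$. Let $v_2$ be the component in $\mathcal L_2$, so that $\|v_2\|\lesssim\varepsilon\|a\|$.

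Set $v=(A-\lambda_*)^{-1}(s_{\rm far}+v_2)$. Then
$$(A+V-\lambda)(\tilde a\varphi-v)=\eta\,((H_n-E)\tilde a)\varphi+s_{\rm near}+e-(V-\eta E)v.$$
By Eq. 15 and $\ell^3/\rho\asymp\min(1,\Lambda^3)$, in conditional expectation and per unit of $\|a\|^2$,
$$\eta^{-2}\|s_{\rm near}\|^2\lesssim\varepsilon\ell+r_0^2,\qquad\|v\|^2\lesssim(\rho\varepsilon)^{-1}+\varepsilon^2\lesssim\varepsilon,\qquad\eta^{-2}\|Vv\|^2\lesssim\varepsilon\ell.$$
Also $\|e\|/\eta\lesssim Z\varepsilon\ell\|a\|$ and $e_\lambda/\eta\lesssim\varepsilon\ell$. Apply Lemma A.1(a) to $\tilde a\varphi-v$. Summing over $r$ and using Markov's inequality proves (a).

**Part (b).** By Eq. 7, the form of $A_n-\lambda_*+\eta M$ is negative on the span of the far modes below $\lambda_*$. If $N_-$ is their number, at least $N_-$ eigenvalues of $\hat A_n$ lie below $-M$.

For $b$ spanned by far modes, put $[b]^2=\sum|\lambda_j-\lambda_*|\langle b,f_j\rangle^2$. Then $[b]^2\gtrsim\gamma\|b\|^2$, and Eq. 9 gives
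$$|V(a\varphi,b)|\lesssim\big(Y(a)+\varepsilon\|a\|_\ell^2\big)^{1/2}[b].\tag{16}$$
On $\mathcal X$ we have $\|a\|_\ell^2\asymp\mathcal E(a)+\ell^{-2}\|a\|^2$. By Eq. 15, the trace of $Y$ relative to this norm is
$$O_P\Big(\frac{\log\ell}\rho\sum_j\frac1{(j/L)^2+\ell^{-2}}\Big)=O_P\Big(\frac{\bar\Lambda\log\ell}\ell\Big).\tag{17}$$
Hence $Y(a)\le\ell^{-1/2}\|a\|_\ell^2$ on a subspace of codimension $o_P(\bar\Lambda)$.

Let $u=b+a\varphi+v_2+u^\perp$, with $a$ in that subspace, $v_2\in\mathcal L_2$, and $b$ spanned by far modes above $\lambda_*$. For $\lambda=\lambda_*+\eta E$, Lemma A.1(b), Eq. 16 and $\|V\|\lesssim\varepsilon$ give
$$\langle(A_n-\lambda)u,u\rangle_n\ge\eta\langle(H_n-E)a,a\rangle-C\kappa\|a\|_\ell^2+\tfrac14[b]^2+\|v_2\|^2+\|u^\perp\|_n^2.$$
By Eq. 12, this is positive for $u\ne0$ if $a$ also lies in the spectral subspace $\{H_n>E+C'\kappa\beta\}$. By Eq. 13 and Weyl's inequality, that subspace has codimension at most $N(E+O(Z^6\kappa))$.

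The min–max principle now bounds the number of eigenvalues up to $E$ by $N_-+N_0+N(E+o_P(1))+o_P(\bar\Lambda)$. Subtract $N_-$. ∎

### A.7 Proof of Proposition 6.2

We work in the rescaled variable on $[0,\bar\Lambda]$.

**Part (a).** Consider an interval of length in $[1,2]$ on which the Brownian motion oscillates by $K$. There the form of $H$ is at least $\frac12\|a'\|^2-C(1+K^2)\|a\|^2$. Summing the resulting Neumann eigenvalue counts gives $\mathbb EN(M)\lesssim\bar\Lambda$.

Given $\delta>0$, cut $[0,\bar\Lambda]$ into equal short intervals. On each, solve $Hv=0$ with initial data $(1,0)$, and cut $v$ off smoothly very near the two ends. The sum $a$ of these functions satisfies $\mathbb E\|a-1\|^2\le\delta\bar\Lambda$. Since $H(\chi v)=-\chi''v-2\chi'v'$, it also satisfies $\mathbb E\|Ha\|^2\le C_\delta\bar\Lambda$. Thus $\mathbb E\,m([-M,M]^c)\le2\delta+2C_\delta/M^2$.

**Growth of solutions.** We follow Carmona et al. (1987). We use Furstenberg's theorem in its uniform form (Bougerol and Lacroix, 1985, Part A). Let $T_1,T_2,\dots$ be i.i.d. in $SL_2(\mathbb R)$ with $\mathbb E\log\|T_1\|<\infty$. Suppose their support generates a noncompact group that preserves no finite union of lines. Then $j^{-1}\mathbb E\log|T_j\cdots T_1e|$ has a positive limit, uniformly over unit vectors $e$.

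Let $T_j$ be the transfer matrices of $Hv=zv$ over successive unit intervals. They have all moments and are continuous in $z$ in every $L^p$. For real $z$, their support contains the transfer matrix of every constant potential. These include a hyperbolic matrix and an elliptic matrix of infinite order, so the theorem applies.

Thus, for some $j$, $\mathbb E\log|T_j\cdots T_1e|\ge2$ for all real unit $e$. By taking real or imaginary parts, and by continuity, the lower bound $1$ holds for complex unit $e$ and nearby complex $z$. For small $p>0$, expanding the exponential gives $\mathbb E|T_j\cdots T_1e|^{-p}\le1-p/2$. Iteration and compactness yield
$$\mathbb E|T_R\cdots T_1e|^{-p}\le Ce^{-cR}\tag{18}$$
for $z$ in a complex neighborhood of $[-M-1,M+1]$.

**Part (b).** We may assume $s\ge\Lambda^{-2}$. Each admissible $B$ is covered by the intervals $[E-s,E+s]$, $E\in\mathcal S$, where $\mathcal S\subset s\mathbb Z\cap[-M-1,M+1]$ and $|\mathcal S|\le k$.

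Cut $[0,\Lambda]$ into blocks $I_i$ of equal length $R\asymp C_3\log\Lambda$, with $C_3$ large. The first and last blocks contribute $O(R)=o(\Lambda)$ and may be ignored. For the others, let $H_i$ be the Neumann operator on $I_{i-1}\cup I_i\cup I_{i+1}$. With $z=E+s\sqrt{-1}$, put
$$v_i=(H_i-z)^{-1}(F1_{I_i}).$$

We have $\|v_i\|\le\Lambda^2\sqrt R$. When $Z\le\log\Lambda$, the form bound and the integrated equation give $|v_i|+|v_i'|\le\Lambda^3$ everywhere. On each outer block, $v_i$ is a multiple of the homogeneous solution with data $(1,0)$ at the outer end.

By Eq. 18, the data of that solution have norm at least $\Lambda^{10}$ at distance $\lfloor R\rfloor$, except with probability $O(\Lambda^{-10})$. By the moment bounds, they are at most $\Lambda$ within distance $1$, with the same exception. There are $O(\Lambda^3)$ pairs $(i,E)$. So, with probability tending to one, $|v_i|+|v_i'|\lesssim\Lambda^{-6}$ within distance $1$ of the outer ends, simultaneously for all $i$, $E$ and $F$.

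Cutting $v_i$ off there gives a function that $H-z$ maps to $F1_{I_i}+O(\Lambda^{-6})$. Fix a residue class of $i$ modulo $3$, so that the supports are disjoint. Let $F_0$ be $F$ restricted to the blocks of this class. Then
$$\|1_B(H)F_0\|^2\le4s^2\sum_{E\in\mathcal S}\sum_i\|v_i\|^2+o(1)\le4R\sum_iX_i(\mathcal S)+o(1),$$
where
$$X_i(\mathcal S)=\max_{t\in\operatorname{spec}H_i}\sum_{E\in\mathcal S}\frac{s^2}{(t-E)^2+s^2}\le4.$$

We bound $\mathbb EX_i$ by an averaging argument in the manner of Wegner (1981). Write $H_i=H_i^0+\bar\xi_i$, where $\bar\xi_i$ is the mean of the noise over the three blocks. It is $N(0,1/(3R))$ and independent of $H_i^0$, so its density is $O(\sqrt R)$.

Each eigenvalue of $H_i^0$ below $M+3$ therefore contributes $O(ks\sqrt R)$ in expectation. By part (a) and independence, the expected number of these is $O(R)$. The others contribute at most $ks^2$, unless $|\bar\xi_i|>1$. Hence
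$$\mathbb EX_i(\mathcal S)\lesssim ksR^{3/2}+o(1)\to0.$$

Within a residue class the $X_i(\mathcal S)$ are independent. By Hoeffding's inequality, their average exceeds $\delta$ with probability at most $e^{-c\delta^2\Lambda/\log\Lambda}$. The number of sets $\mathcal S$ is $e^{O(k\log\Lambda)}=e^{o(\Lambda/\log\Lambda)}$. A union bound proves (b).

**Part (c).** Choose $s'\gg s$ with $s'\log^{3/2}\Lambda\to0$. Then $a$ is within $o(1)$ of its spectral projection on $[E-s',E+s']$. For $E\in[-M',M]$ with $M'$ fixed, apply (b) to $F=\operatorname{sign}a$.

Now let $E<-M'$. Call a unit interval bad if the Brownian motion oscillates by more than $K$ on it. Let $\chi$ be the distance to the bad intervals, truncated at $1$. Then
$$(M'-C(1+K^2))\|\chi a\|^2\le\langle(H-E)\chi a,\chi a\rangle=\langle(H-E)a,\chi^2a\rangle+\|\chi'a\|^2\le2.$$
Moreover,
$$\Lambda^{-1/2}\int|a|\le\|\chi a\|+(|\{\chi<1\}|/\Lambda)^{1/2}.$$
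Both terms are small in probability if we take $K$ large and then $M'$ large. ∎

### A.8 Proof of Theorem 5.4

The hypotheses give $\eta\asymp\rho^{-2/3}$, $\varepsilon L\to0$ and $\Lambda\lesssim\ell^{3/13}$. Thus $\gamma=c_1/L$ and there are no near modes. By Eq. 17, $Y\le\ell^{-1/2}\|\cdot\|_\ell^2$ on all of $\mathcal X$ with probability tending to one.

Normalize the eigenvector by $\|u\|_n=1$. This differs from the scaling in the theorem by a factor of order $\sqrt L$. Write $u=f+u^\perp$ and $f=b+a\varphi+v_2$, with $b\in\mathcal L_0$ and $v_2\in\mathcal L_2$. By Eq. 3, $\|b\|_{H^1}\lesssim1$. Lemma A.1(c) gives
$$\|u^\perp\|_n+\|(A-\lambda)f\|+\|v_2\|\lesssim\varepsilon.$$
It remains to show that $\rho^{-1}\sum|a(x_i)|=o_P(\sqrt L)$. If $\lambda\le\lambda_*-\gamma/2$, then $\|a\|\lesssim\varepsilon/\gamma\to0$, and we are done.

Otherwise $|\lambda-\lambda_*|<\gamma/2$. Then $\|b\|\lesssim\varepsilon/\gamma$, $\|a\|\to1$ and $e_\lambda\lesssim\varepsilon/\ell$. Pair $(A+V-\lambda)f$ with $\operatorname{sign}(A-\lambda_*)b$ and use Eq. 16. This gives
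$$[b]\lesssim\ell^{-1/4}\|a\|_\ell+\gamma^{-1/2}e_\lambda.$$
Next pair it with $a_1\varphi$, for $a_1\in\mathcal X$. With $E=(\lambda-\lambda_*)/\eta$, and since $\gamma^{-1/2}\lesssim\ell$,
$$\eta|\langle(H_n-E)a,a_1\rangle|\lesssim\kappa\|a\|_\ell\|a_1\|_\ell.$$

Taking $a_1=a$ and using Eq. 12 gives $E>-\beta$ and $\|a\|_\ell\lesssim Z/\ell$. Now take $a_1=(H_n+\beta)^{-1}F$ for arbitrary $F\in\mathcal X$, and use Eq. 13. The function $\tilde a=(E+\beta)(H+\beta)^{-1}a$ then satisfies
$$\|\tilde a-a\|\lesssim Z^4\kappa,\qquad\|(H-E)\tilde a\|\lesssim Z^6\kappa.$$
By Eq. 1 and Proposition 6.2(c), $\int|a|=o_P(\sqrt L)$, uniformly in $u$. Finally, each column has $O(\rho h)$ points, so
$$\rho^{-1}\sum_i|a(x_i)|\lesssim\int|a|+h\int|a'|=o_P(\sqrt L).\qquad∎$$
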